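# EXPERTS WITHOUT STABILITY:

Claude

*Autonomous unpublished manuscript*

# THE CHOICE BETWEEN TWO ARBITRARY HYPOTHESES

## CONTENTS

1–INTRODUCTION.

2–CHOICE BETWEEN TWO ARBITRARY HYPOTHESES.
2.1 Definitions. 2.2 Set of experts. 2.3 Votes of the experts.

3–SAMPLING MODELS.
3.1 Definitions. 3.2 Set of experts. 3.3 Votes and most powerful tests. 3.4 Examples.

ANNEX I. ANNEX II. BIBLIOGRAPHY.

## 1–INTRODUCTION.

A rule for choosing between two hypotheses can be unbiased on the whole and biased on some part of the sample space. Morel [Mor.1] keeps only the rules that stay unbiased conditionally on every event. He calls them *experts* and has them vote, which gives a new meaning to one-sided p-values. The construction rests on knowing the set of experts. His central result, Proposition 4.2.2 of [Mor.1], gives this set for *stable* hypotheses: the model is dominated, and all likelihood ratios between the two hypotheses are nondecreasing functions of one real statistic. Beyond this case he treats two-sided hypotheses under monotone likelihood ratio (his Section 5.3). The article [Mor.2] stays within the same framework, and we know of no later extension.

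Stability is easily lost. Consider the location families with densities proportional to $\exp(-|x-\theta|^\beta)$, for $\beta=1,2,4$. With one observation, their one-sided hypotheses are all stable. With three observations the normal family, $\beta=2$, is unchanged. For $\beta=4$ only the constant rules remain experts. For $\beta=1$ there are hypotheses which are not stable and still have a continuum of experts.

In Section 2 we determine the experts of **any two families of probabilities on any measurable space**. We assume neither stability, nor domination, nor a common support. We first show that a single nontrivial expert forces the model to be dominated wherever experts can disagree. Every expert is then a threshold rule for one Bayes factor. The thresholds that occur form a closed set, described by the likelihoods, and only a level set carrying no information on the parameter can be split (Proposition 2.2.2). Morel's theorem corresponds to the case where all thresholds occur and all level sets can be split. In general any closed set can occur, even with three probabilities. The vote extends to every problem that has an expert.

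In Section 3 we find what remains of the experts for a sample of size $n$ from equivalent probabilities. Unless the hypotheses are one-sided in a one-parameter exponential family, very little remains. If one log-likelihood ratio $\ell$ ranges over the whole line, there is no nontrivial expert for any $n\ge3$, and 3 cannot be replaced by 2. If the tails of $\ell$ are $O(1/t)$, the experts lose all power and their vote tends to $1/2$. No weaker bound on the tails suffices.

Several earlier results are close to ours. Inequality (1) below is the set form of the likelihood ratio order, imposed at a single cut (cf. [DumM], Theorem 1 and Lemma 5). Pfanzagl [Pfa.1] derived monotone likelihood ratio from a sufficiently rich family of simultaneously optimal tests, and Dettweiler [Det.] and Mussmann [Mus.] treated undominated models. Our Proposition 2.2.3 is of this kind, whereas Proposition 2.2.2 requires no richness. The exhaustion arguments follow Halmos and Savage [HalS]. The reduction to one pair recalls Huber and Strassen [HubS], though our pair need not be least favourable.

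For samples, Borges and Pfanzagl [BorP] characterized exponential families by monotonicity of likelihood ratios. Pfanzagl [Pfa.2] obtained them, under regularity conditions, from uniformly most powerful tests at one level and every sample size. Proposition 3.3.2 needs only one sample size, or a subsequence with varying levels. We know [Pfa.2] only through the account in [LehR], and do not claim that our regularity conditions include his. The role of $n=3$ is familiar from Gauss's characterization of the normal law (cf. [DueL]).

The proofs use the Neyman–Pearson lemma and the Halmos–Savage lemma: a dominated family of finite measures has a countable subfamily with the same null sets.

## 2–CHOICE BETWEEN TWO ARBITRARY HYPOTHESES.

### 2.1 DEFINITIONS.

Let $\mathcal P=(P_\theta)_{\theta\in\Theta_0}$ and $\mathcal Q=(P_\theta)_{\theta\in\Theta_1}$ be nonempty families of probabilities on $(\Omega,\mathcal A)$. A *pair* is an element $(P,Q)$ of $\mathcal P\times\mathcal Q$. An event is $\mathcal P$-null if it is null for every $P\in\mathcal P$. It is *negligible* if it is both $\mathcal P$-null and $\mathcal Q$-null. Unless a measure is named, "a.s." means outside a negligible event. We identify a rule with the event $A$ on which it decides $\Theta_1$.

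**Definition 2.1.1** ([Mor.1], Definitions 2.1.1 and 4.1.1)

> The event $A$ is an expert for $(P,Q)$ if every event $C$ satisfies:
> - $Q(C\setminus A)=0$ when $P(C)=0$;
> - $P(C\cap A)=0$ when $Q(C)=0$;
> - $Q(A\mid C)\ge P(A\mid C)$ when $P(C)Q(C)>0$.
>
> It is an *expert* if it has the following two properties.
>
> i) For every pair, $A$ is an expert for $(P,Q)$, or $P(A)=0$, or $Q(A)=1$.
>
> ii) Every $\mathcal P$-null event is a.s. contained in $A$, and every $\mathcal Q$-null event is a.s. contained in $A^c$.

We call an event *separating* if it satisfies ii). The three alternatives of i) reduce to one inequality.

**Proposition 2.1.1**

> Let two probabilities $P,Q$ have densities $p,q$ with respect to a $\sigma$-finite measure $\nu$. The following are equivalent.
>
> a) $A$ satisfies i) for $(P,Q)$.
>
> b) For all events $B\subset A$ and $C\subset A^c$,
> $$P(B)Q(C)\le Q(B)P(C).\tag{1}$$
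>
> c) There is no $\lambda>0$ such that $A\cap\{p>\lambda q\}$ and $A^c\cap\{p<\lambda q\}$ both have positive measure.
>
> d) $D_{P,Q}(x,y):=q(x)p(y)-p(x)q(y)\ge0$ for almost all $(x,y)\in A\times A^c$.

**Proof**

a) ⇒ b). We may assume $P(B)Q(C)>0$. Then $P(A)>0$ and $Q(A)<1$, so $A$ is an expert for $(P,Q)$. Conditioning on $B\cup C$ gives (1).

b) ⇒ a). Assume $P(A)>0$ and $Q(A^c)>0$, and let $C$ be any event. Apply (1) to $(A,C\setminus A)$, to $(C\cap A,A^c)$ and to $(C\cap A,C\setminus A)$. This gives the three required properties, in order.

b) ⇒ c). Two such events $B,C$ would satisfy $P(B)>\lambda Q(B)$ and $\lambda Q(C)>P(C)$. The product of these inequalities contradicts (1).

c) ⇒ d). If $D_{P,Q}(x,y)<0$, some rational $\lambda>0$ satisfies $p(x)>\lambda q(x)$ and $p(y)<\lambda q(y)$.

d) ⇒ b). Integrate over $B\times C$. ∎

Inequality (1) is bilinear in $(P,Q)$, so it passes to countable mixtures. It is preserved by countable unions of events $A$, as one sees by cutting $B$ into pieces, and by countable intersections, by cutting $C$. Separating events are also closed under these two operations. Any event between two separating events is separating.

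**Definition 2.1.2**

> An expert $A$ is *trivial* if $A$ is $\mathcal P$-null or $A^c$ is $\mathcal Q$-null.
>
> An event $L$ is *neutral* if the restrictions to $L$ of all the $P_\theta$ are multiples of one finite measure.

By Definition 2.1.1, a $\mathcal P$-null event is an expert exactly when it contains a.s. every other $\mathcal P$-null event. So there are at most two trivial experts, up to negligible events. They are the largest $\mathcal P$-null event and the complement of the largest $\mathcal Q$-null event, when these exist.

### 2.2 SET OF EXPERTS.

We first replace domination by a property that depends only on the null sets.

**Definition 2.2.1**

> The problem is *regular* if there are an a.s. smallest separating event $B_-$ and an a.s. largest separating event $B_+\supset B_-$, and the restrictions of the $P_\theta$ to $W=B_+\setminus B_-$ are dominated.

A dominated problem is regular. Indeed, take countable mixtures with the same null sets as $\mathcal P$ and as $\mathcal Q$. The zero sets of their densities are the largest $\mathcal P$-null and $\mathcal Q$-null events. Both trivial experts therefore exist, and they are $B_-$ and $B_+$.

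**Proposition 2.2.1**

> A problem which has a nontrivial expert is regular.

**Proof**

Let $A$ be a nontrivial expert. Choose a pair with $P_*(A)>0$ and $Q_*(A^c)>0$, and put $\nu=P_*+Q_*$.

I — *If $B$ is separating, every $\nu$-null event $N\subset A\triangle B$ is negligible.*

1st case: $N\subset B\setminus A$. For every $Q\in\mathcal Q$, (1) gives $P_*(A)Q(N)\le Q(A)P_*(N)=0$. Thus $N$ is $\mathcal Q$-null. It lies in the separating event $B$, so it is negligible.

2nd case: $N\subset A\setminus B$. For every $P\in\mathcal P$, $P(N)Q_*(A^c)\le Q_*(N)P(A^c)=0$. Thus $N$ is $\mathcal P$-null. It lies outside $B$, so it is negligible.

II — *Construction of $B_-$ and $B_+$.*

By closure under countable unions, some separating event $B_+\supset A$ has maximal $\nu$-measure among separating events. If $B$ is separating, so is $B\cup B_+$. Hence $B\setminus B_+$ is a $\nu$-null part of $B\setminus A$, and is negligible by I. Likewise a separating event $B_-\subset A$ of minimal measure is a.s. the smallest.

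Finally $W=(B_+\setminus A)\cup(A\setminus B_-)$. By I, $\nu$ dominates the model on $W$. ∎

Suppose the problem regular. Since $B_-$ and $B_+$ are separating, a part of $W$ that is $\mathcal P$-null or $\mathcal Q$-null is negligible. By the Halmos–Savage lemma, there is a finite measure $\mu$ on $W$ whose null sets are the negligible parts of $W$. On $W$ we take densities with respect to $\mu$.

**Definition 2.2.2**

> Let $\bar P=\sum w_PP$ and $\bar Q=\sum w'_QQ$ be mixtures, with positive weights, of countable families $\mathcal P_0\subset\mathcal P$ and $\mathcal Q_0\subset\mathcal Q$. Put
> $$Z=\{(x,y)\in W^2:\ D_{P,Q}(x,y)=0\ \text{ for all }(P,Q)\in\mathcal P_0\times\mathcal Q_0\}.$$
> They are *reference mixtures* if both are equivalent to $\mu$ on $W$ and, for every pair in $\mathcal P\times\mathcal Q$, $D_{P,Q}=0$ almost everywhere on $Z$.
>
> Their *Bayes factor* $K$ equals $0$ on $B_-$, $\bar p/\bar q\in\,]0,\infty[$ on $W$, and $\infty$ outside $B_+$.

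Reference mixtures always exist, and for countable hypotheses any positive weights on all their members will do (Annex I, Lemma 1). Almost everywhere on $W^2$,
$$\sum w_Pw'_Q\,D_{P,Q}(x,y)=\bar q(x)\bar q(y)\,\bigl(K(y)-K(x)\bigr).\tag{2}$$

**Definition 2.2.3**

> The *threshold events* are $\{K<k\}$ for $0<k\le\infty$, and $\{K\le k\}$ for $0\le k<\infty$.
>
> A threshold event $F$ is *crossed* if, for some pair $(P,Q)$ and some $\lambda>0$, both $F\cap\{p>\lambda q\}$ and $F^c\cap\{p<\lambda q\}$ have positive $(P+Q)$-measure. Here $p,q$ are densities with respect to $P+Q$.
>
> We write $\mathcal F$ for the chain of threshold events that are not crossed.

Each triple $(P,Q,\lambda)$ thus removes an interval of thresholds, possibly empty. It runs from the essential infimum of $K$ on $\{p>\lambda q\}$ to the essential supremum of $K$ on $\{p<\lambda q\}$.

Threshold events are separating, so by Proposition 2.1.1 the members of $\mathcal F$ are the threshold events that are experts. The union or intersection of a nonempty family of threshold events is a threshold event, and is attained by a countable subfamily. Hence $\mathcal F$ is closed under such unions and intersections.

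We can now state the main result.

**Proposition 2.2.2**

> Let $\mathcal P$ and $\mathcal Q$ be arbitrary.
>
> If the problem is not regular, it has no experts other than the trivial ones.
>
> If it is regular, an event $A$ is an expert if and only if one of the following holds.
>
> a) $A$ is a.s. equal to a member of $\mathcal F$.
>
> b) For some $k\in\,]0,\infty[$, the events $\{K<k\}$ and $\{K\le k\}$ belong to $\mathcal F$, the event $\{K=k\}$ is neutral, and $\{K<k\}\subset A\subset\{K\le k\}$ a.s.

**Proof**

The first assertion is Proposition 2.2.1. Assume the problem regular.

I — Necessary condition.

Let $A$ be an expert. Then $B_-\subset A\subset B_+$ a.s. If $A\cap W$ or $W\setminus A$ is negligible, $A$ is a.s. a threshold event, and a) holds.

Otherwise, apply Proposition 2.1.1 to $(\bar P,\bar Q)$. It gives
$$k:=\operatorname*{ess\,sup}_{A\cap W}K\ \le\ \operatorname*{ess\,inf}_{W\setminus A}K .$$
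So $0<k<\infty$, and after a negligible change $\{K<k\}\subset A\subset\{K\le k\}$. Put
$$L=\{K=k\},\qquad U=L\cap A,\qquad V=L\setminus A.$$
If $U$ or $V$ is negligible, a) holds again. Assume that neither is.

Almost everywhere on $U\times V$, each term on the left of (2) is nonnegative, because $A$ is an expert. The right side is zero. So all these terms vanish, and $U\times V$ is almost everywhere contained in $Z$. By Lemma 2 of Annex I, $L$ is neutral.

We check (1) for $\{K<k\}$. Let $B\subset\{K<k\}$ and $C\subset\{K\ge k\}$. By additivity we may assume that $C\subset\{K>k\}$ or $C\subset L$. The first case follows from (1) for $A$. In the second, neutrality makes $(P(C),Q(C))$ a nonnegative multiple of $(P(V),Q(V))$, and (1) holds for $(B,V)$.

The argument for $\{K\le k\}$ is symmetric, a part $B$ of $L$ being replaced by $U$. Both events belong to $\mathcal F$, so b) holds.

II — Sufficient condition.

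Only b) needs a proof. The event $A$ is separating. By additivity, it is enough to check (1) in three cases.

1st case: $B\subset\{K<k\}$. Use (1) for the expert $\{K<k\}$.

2nd case: $C\subset\{K>k\}$. Use (1) for the expert $\{K\le k\}$.

3rd case: $B,C\subset\{K=k\}$. By neutrality, (1) is an equality. ∎

The next proposition locates Morel's case in this description. We call dominated hypotheses *a.s. stable* if there is a real statistic $T$ such that, for each pair, $p/q=h(T)$ holds $(P+Q)$-a.s. for some nondecreasing $h:\mathbb R\to[0,\infty]$. Stable hypotheses have this property.

**Proposition 2.2.3**

> Dominated hypotheses are a.s. stable if and only if no threshold event is crossed and every $\{K=k\}$, $0<k<\infty$, is neutral.

**Proof**

Here $B_-$ is $\mathcal P$-null and $B_+^c$ is $\mathcal Q$-null.

I — Necessary condition.

For each pair, almost everywhere, $D_{P,Q}(x,y)\ge0$ if $T(x)\le T(y)$, and $D_{P,Q}(x,y)\le0$ if $T(x)\ge T(y)$. By (2), almost everywhere on $W^2$, $K(x)<K(y)$ forces $T(x)<T(y)$, hence $D_{P,Q}(x,y)\ge0$. If $x\in B_-$ or $y\notin B_+$, this last inequality holds because $p(x)q(y)=0$. So no threshold event is crossed.

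If $K(x)=K(y)\in\,]0,\infty[$, the terms of (2) have a common sign and sum to zero. Thus $\{K=k\}^2$ is almost everywhere contained in $Z$. So $\{K=k\}$ is negligible, or neutral by Lemma 2 of Annex I.

II — Sufficient condition.

Fix a pair and work under $P+Q$. Let $\rho=p/q$, and let $h(k)$ be the essential supremum of $\rho$ on $\{K\le k\}$, taken as $0$ if this event is null.

Condition d) of Proposition 2.1.1 at rational thresholds gives $h(K-)\le\rho\le h(K+)$ a.s. on $W$. Hence $\rho=h(K)$ a.s. on $W$, outside countably many level sets. On each of these having positive measure, $\rho$ is constant by neutrality. The constant is $h(k)$, because $\{K<k\}\in\mathcal F$. Finally $\rho=0=h(K)$ a.s. on $B_-$, and $\rho=\infty=h(K)$ a.s. outside $B_+$. Take $T=\arctan K$. ∎

Without stability, no further restriction can be placed on the thresholds or on the events that may be split.

**Proposition 2.2.4**

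> Let $M\subset[0,1]$ be closed and contain $0$ and $1$. Declare each component of $[0,1]\setminus M$ either free or rigid, in any way.
>
> There are three probabilities $P,P',Q$, equivalent to Lebesgue measure, such that the experts of $\mathcal P=\{P,P'\}$, $\mathcal Q=\{Q\}$ are, a.s., exactly the following events: $[0,t]$ with $t\in M$, and $[0,a]\cup C$ with $C$ a Borel subset of a free component $]a,b[$.

**Proof**

Let $Q$ be Lebesgue measure. Give $P$ and $P'$ the densities $\frac23(1+f)$ and $\frac23(1+g)$, where:

- $f(x)=g(x)=x$ on $M$;
- $f=g=(a+b)/2$ on a free component $]a,b[$;
- $f(x)=x$ and $g(x)=a+b-x$ on a rigid component $]a,b[$.

The function $f$ is nondecreasing, and its only level sets with more than one point are the free components. So condition d) for $(P,Q)$ leaves the listed events, together with the events $[0,t]$ for $t$ in a rigid component. The function $g$ maps each component into itself and reverses the rigid ones. So condition d) for $(P',Q)$ removes exactly these last events. ∎

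### 2.3 VOTES OF THE EXPERTS.

Assume that there is at least one expert. If the problem is not regular, let $\mathcal F$ consist of nested versions of its trivial experts. In all cases $\mathcal F$ has a smallest member $A_-$ and a largest member $A_+$. For $\omega\in A_+\setminus A_-$, let $F^-(\omega)$ be the largest member that does not contain $\omega$, and $F^+(\omega)$ the smallest that does.

Following Morel, we weight the experts by means of $P_\theta$. Draw $\omega'$ from $P_\theta$. Select $A_-$ if $\omega'\in A_-$, and $A_+$ if $\omega'\notin A_+$. Otherwise select $F^-(\omega')$ or $F^+(\omega')$ with equal chances. The probability that the selected expert decides $\Theta_1$ at $\omega$ is as follows.

**Definition 2.3.1**

> The *vote* $V_\theta(\omega)$ for $\Theta_1$ under $P_\theta$ equals $1$ on $A_-$, $0$ outside $A_+$, and elsewhere
> $$V_\theta(\omega)=1-\tfrac12\bigl[P_\theta(F^-(\omega))+P_\theta(F^+(\omega))\bigr].$$

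**Proposition 2.3.1**

> a) Up to negligible events, $\mathcal F$ is the set of experts that are comparable, for a.s. inclusion, with every expert.
>
> b) $V_\theta$ is measurable and, a.s., does not depend on the reference mixtures. For stable hypotheses it is the vote of [Mor.1], Proposition 4.3.1.
>
> c) $V_{\theta_0}\ge V_{\theta_1}$ for all $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$.

**Proof**

a) By Proposition 2.2.2, members of $\mathcal F$ are comparable with every expert. Any other expert $A$ cuts a neutral level set $L$ into two non-negligible parts. Then $A\triangle L$ is an expert not comparable with $A$.

b) For real $t$, we have
$$\{\omega:\ \inf_{F\ni\omega}P_\theta(F)<t\}=\bigcup_{P_\theta(F)<t}F,\qquad
\{\omega:\ \sup_{F\not\ni\omega}P_\theta(F)>t\}=\bigcup_{P_\theta(F)>t}F^c,$$
where $F$ ranges over $\mathcal F$. These unions are attained by countable subfamilies. They are therefore measurable, and determined a.s. by the a.s. classes of the members of $\mathcal F$. Taking $t$ rational and using a) proves the first assertion.

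For stable hypotheses, Morel's experts are the rules lying between two equal or consecutive members of his closed chain $\overline{\Delta_s}$. The argument of a) shows that this chain has the same a.s. classes as $\mathcal F$. His vote is the formula of Definition 2.3.1 applied to that chain.

c) Inequality (1) with $B=F$ and $C=F^c$ reads $P(F)\le Q(F)$. ∎

## 3–SAMPLING MODELS.

### 3.1 DEFINITIONS.

In this section the $P_\theta$ are equivalent and not all equal. We observe $n$ independent variables of law $P_\theta$. They may be accompanied by an independent uniform variable, omitted from the notation, so that randomized rules are included. Property ii) is now automatic, and the trivial experts are the constant rules.

Fix a pair with $P\ne Q$, and put
$$\ell=\log\frac{dP}{dQ},\qquad L_n=\sum_{i=1}^n\ell(\omega_i).$$
Let $\Sigma$ be the closed support of the law of $\ell$, which is the same under every $P_\theta$. Put $\sigma=\inf\Sigma$ and $\tau=\sup\Sigma$, so that $\sigma<\tau$. For a set $S$, we write $jS$ for the set of sums of $j$ elements of $S$.

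**Definition 3.1.1**

> The hypotheses are *exponential* if the log-likelihood ratio of every pair is a.s. of the form $a\ell+b$ with $a\ge0$.
>
> A real number $c$ is a *cut* of $A$ if $L_n\le c$ a.s. on $A$ and $L_n\ge c$ a.s. on $A^c$.

The first condition means that $dP_\theta/dQ=\exp(\eta_\theta\ell-\psi_\theta)$, with $\eta_{\theta_0}\ge\eta_{\theta_1}$ for all $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$. It does not depend on the pair chosen.

By Proposition 2.1.1, every nontrivial expert has a cut. For exponential hypotheses, conversely, every event with a cut is an expert, whatever $n$. It remains to study the other hypotheses.

### 3.2 SET OF EXPERTS.

When $\Sigma$ is the line or a compact interval, the loss of experts is visible with three observations.

**Proposition 3.2.1**

> Suppose that the hypotheses are not exponential, and let $n\ge3$.
>
> a) If $\Sigma=\mathbb R$, all experts are trivial.
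>
> b) If $\Sigma$ is a compact interval, every cut $c$ of a nontrivial expert satisfies
> $$c\le(n-1)\sigma+\tau\quad\text{or}\quad c\ge\sigma+(n-1)\tau .$$

**Proof**

If either assertion fails, some nontrivial expert has a cut $c$ such that $(c-t)/(n-1)$ is interior to $\Sigma$ for every $t\in\Sigma$. Let $\ell'$ be the log-likelihood ratio of any pair, and let $\Lambda\subset\mathbb R^2$ be the support of the law of $(\ell,\ell')$. We show that $\Lambda$ lies on a line of nonnegative slope, which is a contradiction. We use Lemma 1 of Annex II throughout.

I — *Comparison of increments.*

Fix $t\in\Sigma$ and put $s=(c-t)/(n-1)$. Choose $\eta>0$ with $[s-2\eta,s+2\eta]\subset\Sigma$. Let $\Lambda_t$ and $\Lambda_s$ be the sets of points of $\Lambda$ whose first coordinate is at distance less than $\eta$ from $t$ and from $s$ respectively.

Take $z_i=(u_i,v_i)$ with $z_1,z_3\in\Lambda_t$, $z_2,z_4\in\Lambda_s$ and $u_1+u_2<u_3+u_4$. Since $n\ge3$, the first coordinates of $(n-2)\Lambda$ are dense in the interval of radius $2\eta$ about $(n-2)s=c-t-s$. So there is $w\in(n-2)\Lambda$ such that the first coordinate of $z_1+z_2+w$ is less than $c$, and that of $z_3+z_4+w$ is greater than $c$. It follows that $v_1+v_2\le v_3+v_4$. In other words,
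$$(d,e)\in\Lambda_t-\Lambda_t,\quad(d',e')\in\Lambda_s-\Lambda_s,\quad d<d'\quad\Longrightarrow\quad e\le e'.\tag{3}$$

II — *The set $\Lambda_t$ lies on a line.*

Taking $(d,e)=(0,0)$ in (3) shows that, on $\Lambda_s$, $u<u'$ implies $v\le v'$. The function
$$g(x)=\sup\{v:(u,v)\in\Lambda_s,\ u<x\}$$
is therefore finite and nondecreasing on $]s-\eta,s+\eta[$, and $g(u)\le v\le g(u+)$ on $\Lambda_s$. By Lebesgue's theorem, $g$ has a finite derivative $a\ge0$ at some point $s_0$ of this interval.

Let $\varepsilon>0$. Choose $\delta>0$ so that $]s_0-\delta,s_0+\delta[$ lies in the interval and
$$|v-g(s_0)-a(u-s_0)|\le\varepsilon|u-s_0|\qquad\text{for }(u,v)\in\Lambda_s,\ |u-s_0|<\delta .$$
Let $(d,e)\in\Lambda_t-\Lambda_t$ with $|d|<\delta$. Apply (3) to differences of two points of $\Lambda_s$ whose first coordinates tend to $s_0+d$ from above and to $s_0$ from below. We obtain $e\le ad+\varepsilon|d|$. Applying this also to $(-d,-e)$ gives
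$$|e-ad|\le\varepsilon|d|.$$
By density, any two points of $\Lambda_t$ are joined by a finite sequence in $\Lambda_t$ whose first coordinates are monotone, with steps less than $\delta$. The last inequality thus holds on all of $\Lambda_t-\Lambda_t$. Since $\varepsilon$ is arbitrary, $\Lambda_t$ lies on a line of slope $a$.

III — *The lines coincide.*

If two of these neighbourhoods overlap in $\Sigma$, the corresponding lines share two points, again by density. Since $\Sigma$ is connected, there is only one line. ∎

Examples 2 and 3 below show that the bound $n\ge3$ and the bounds on $c$ cannot be improved.

For a general $\Sigma$ the result is asymptotic. Let $R,R'$ be probabilities equivalent to the $P_\theta$, and put
$$\varepsilon_n(R,R')=\sup_A\ \min\{R^n(A),\,R'^n(A^c)\},$$
the supremum being over all experts of the sample of size $n$. If $\varepsilon_n(R,R)$ is small, every expert is nearly constant under $R^n$. If $\varepsilon_n(Q,P)$ is small, no expert distinguishes $Q$ from $P$, since $Q^n(A)-P^n(A)\le\varepsilon_n(Q,P)$.

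We say that $\Sigma$ has *bounded gaps* if the bounded components of $\mathbb R\setminus\Sigma$ have bounded lengths. This holds when $\Sigma$ is bounded, an interval, or an arithmetic progression.

**Proposition 3.2.2**

> Suppose that the hypotheses are not exponential.
>
> a) If $\Sigma$ has bounded gaps, there is a constant $C$ such that, for all large $n$, every cut of a nontrivial expert satisfies $c\le n\sigma+C$ or $c\ge n\tau-C$. Moreover $\varepsilon_n(R,R')\to0$ geometrically, for all $R,R'$. If also $\sigma=-\infty$ and $\tau=\infty$, all experts are trivial for large $n$.
>
> b) Whatever $\Sigma$, if $R(|\ell|>t)$ and $R'(|\ell|>t)$ are $O(1/t)$, then $\varepsilon_n(R,R')\to0$.

**Proof**

Lemma 2 of Annex II gives an integer $m$ and reals $u_0<u_1$, independent of $n$, such that every cut $c$ of a nontrivial expert satisfies
$$]c-ru_1,\ c-ru_0[\ \cap\ (n-rm)\Sigma=\emptyset\qquad(r\ge1,\ rm<n).\tag{4}$$

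a) For some $\gamma$, any two points of $\Sigma$ are joined by a finite sequence in $\Sigma$ with steps at most $\gamma$. Changing one summand at a time, we see that the same holds for every $j\Sigma$.

Fix $r$ with $r(u_1-u_0)>\gamma$. By (4), for $n>rm$ the set $(n-rm)\Sigma$ lies entirely on one side of the interval. Hence
$$c-ru_0\le(n-rm)\sigma\quad\text{or}\quad c-ru_1\ge(n-rm)\tau.$$
This is the stated alternative. Its first case requires $\sigma$ finite, and its second requires $\tau$ finite.

In the first case, Markov's inequality gives
$$R^n(A)\le R^n(L_n\le n\sigma+C)\le e^C\bigl(E_R\,e^{\sigma-\ell}\bigr)^n .$$
The expectation is less than 1, because $\ell\ge\sigma$ and $\ell$ is not constant. In the second case, $R'^n(A^c)\le e^C(E_{R'}e^{\ell-\tau})^n$ in the same way.

b) Suppose that, for some $\alpha>0$ and infinitely many $n$, an expert $A$ satisfies $R^n(A)\ge\alpha$ and $R'^n(A^c)\ge\alpha$. Let $c$ be a cut of $A$.

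By a), $\Sigma$ is unbounded. Exchanging the hypotheses replaces $\ell$, $A$, $(R,R')$ by $-\ell$, $A^c$, $(R',R)$. We may thus assume $\sigma=-\infty$.

*1st step: choice of constants.* Independently of $n$, choose in turn:

- a point $s_1\in\Sigma$, and an interval $I=[i_0,i_1]$ with $i_1<s_1$ whose interior meets $\Sigma$;
- a number $\kappa>0$ less than both $R(\ell\in I)$ and $R'(\ell\in I)$;
- a number $M$ such that $nR(|\ell|>Mn)$ and $nR'(|\ell|>Mn)$ are at most $\alpha/2$ for all $n$;
- a point $s_0\in\Sigma$ with $s_0<i_0-4M/\kappa$;
- an integer $r$ with $r(u_1-u_0)>s_1-s_0$.

*2nd step: approaching the cut.* Put $k=\lfloor\kappa n\rfloor$. Consider the event that all $|\ell(\omega_i)|\le Mn$ and at least $k$ of the $\ell(\omega_i)$ belong to $I$. For large $n$, by the law of large numbers, its probability exceeds $1-\alpha$ under $R^n$ and under $R'^n$. It therefore meets both $A$ and $A^c$ in non-negligible events.

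So there are $x,y\in\Sigma^n$ with $\sum x_i\le c\le\sum y_i$ and all coordinates bounded by $Mn$ in absolute value. After reordering each vector, we may assume that the first $k$ coordinates of both lie in $I$.

Replace the coordinates of $y$ by those of $x$, one at a time. Each replacement changes the sum by at most $2Mn$. One of the vectors in this sequence thus has its sum in $[c,c+2Mn]$, and its first $k$ coordinates lie in $I$. Let $w\in(n-k)\Sigma$ be the sum of its other coordinates, and put $t=c-w$. For large $n$ we have $n\le2k/\kappa$, hence
$$k(i_0-4M/\kappa)\le t\le k\,i_1 .$$

*3rd step: contradiction.* The ratio $t/k$ stays in a compact part of $]s_0,s_1[$. For large $n$, it follows that
$$]t-ru_1,\ t-ru_0[\ \subset\ [(k-rm)s_0,\ (k-rm)s_1].$$
The interval on the left is longer than $s_1-s_0$. It therefore contains a point of the arithmetic progression $(k-rm)\{s_0,s_1\}$. Adding $w$ to this point contradicts (4). ∎

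Some condition on $\ell$ is needed, and among bounds on its tails, $O(1/t)$ is exactly the right one.

**Proposition 3.2.3**

> Let $0<\alpha<1$.
>
> a) There are equivalent probabilities $P,P',Q$ on $\mathbb N$ such that $\{P,P'\}$, $\{Q\}$ are not exponential and, for every $n$, some expert satisfies $Q^n(A)=\alpha$.
>
> b) Let $\varphi$ be positive and nonincreasing, with $\limsup_{t\to\infty}t\varphi(t)=\infty$. The same holds for infinitely many $n$, with in addition $Q(|\ell|>t)\le\varphi(t)$ for all large $t$.

**Proof**

Take integers $1=n_1<n_2<\cdots$. Put $a_0=0$, $a_1=1$, and $a_k=n_ka_{k-1}$ for $k\ge2$. Put $a'_k=a_k$, except that $a'_1=1/2$. Define $Q$ by
$$Q(\{k,k+1,\dots\})=q_k:=1-(1-\alpha)^{1/n_k}\qquad(k\ge1).$$
Let $P$ and $P'$ have densities proportional to $e^{-a_k}$ and $e^{-a'_k}$ with respect to $Q$. The values at $k=0,1,2$ show that $a'$ is not an affine function of $a$. So the hypotheses are not exponential.

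For $n=n_k$, let $A=\{\max_i\omega_i\ge k\}$. Then $Q^n(A)=\alpha$. For $k\ge2$, the sums $\sum a_{\omega_i}$ and $\sum a'_{\omega_i}$ are at least $a_k$ on $A$, and at most $n_ka_{k-1}=a_k$ outside $A$. For $k=1$ they are positive on $A$ and zero outside. Thus $A$ is an expert. The choice $n_k=k$ proves a).

For b), put $\lambda=-\log(1-\alpha)$, so that $q_k\le\lambda/n_k$. Given $n_{k-1}$ and $a_{k-1}$, choose $t$ with $t\varphi(t)\ge2\lambda a_{k-1}$. Take it so large that $n_k:=\lfloor t/a_{k-1}\rfloor$ exceeds both $n_{k-1}$ and $t/(2a_{k-1})$. Then $a_k\le t$, and
$$q_k\le\lambda/n_k\le\varphi(t)\le\varphi(a_k).$$
For $k\ge2$ and $a_{k-1}\le s<a_k$, we obtain $Q(a_\omega>s)=q_k\le\varphi(s)$. Finally $\ell=b-a_\omega$ with $b>0$, so $|\ell|>s\ge b$ implies $a_\omega>s$. ∎

### 3.3 VOTES AND MOST POWERFUL TESTS.

Under the conditions of Proposition 3.2.2, the vote of a large sample no longer favours either hypothesis.

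**Proposition 3.3.1**

> Suppose that the hypotheses are not exponential. Suppose also that $\Sigma$ has bounded gaps, or that the tails of $\ell$ are $O(1/t)$ under $P_\theta$ and $P_{\theta'}$.
>
> Then the vote $V_\theta$ of the sample of size $n$ tends to $1/2$ in probability under $P_{\theta'}$.

**Proof**

Let $\varepsilon$ be the largest $\varepsilon_n(R,R')$ for $R,R'\in\{P_\theta,P_{\theta'}\}$. It tends to zero; assume $\varepsilon<1/2$.

Each member of $\mathcal F$ has probability at most $\varepsilon$ under both laws, or at least $1-\varepsilon$ under both. The union $F^-$ of the members of the first kind is of the first kind. The intersection $F^+$ of those of the second kind is of the second kind.

The event $F^+\setminus F^-$ has probability at least $1-2\varepsilon$. On it, $F^\pm(\omega)=F^\pm$, so $|V_\theta-1/2|\le\varepsilon/2$. ∎

**Proposition 3.3.2**

> Consider testing a simple hypothesis $Q$ against a family $\mathcal P$ of probabilities equivalent to $Q$ and distinct from it. The hypotheses are exponential in each of the following cases.
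>
> a) $\Sigma=\mathbb R$ for one alternative, and a uniformly most powerful test exists for one sample size $n\ge3$ and one level in $]0,1[$.
>
> b) For one alternative, $\Sigma$ has bounded gaps or $Q(|\ell|>t)=O(1/t)$. Uniformly most powerful tests exist for infinitely many $n$, at levels bounded away from $0$ and $1$.

**Proof**

Let $\psi$ be uniformly most powerful at level $\alpha\in\,]0,1[$. By equivalence and the Neyman–Pearson lemma, its size is $\alpha$. For each alternative, $\psi$ equals $1$ a.s. where the likelihood ratio exceeds some constant, and $0$ a.s. where the ratio is less than that constant.

Let $U$ be the auxiliary uniform variable. The acceptance event $A=\{U>\psi\}$ satisfies d) of Proposition 2.1.1 for every pair. It is therefore an expert, with $Q^n(A)=1-\alpha$. Apply Proposition 3.2.1, or Proposition 3.2.2 with $R=R'=Q$. ∎

The tail condition holds as soon as one Kullback–Leibler divergence $E_Q(-\ell)$ is finite. Indeed $E_Q\ell^+\le E_Qe^\ell=1$, so $\ell$ is then integrable. With no condition on $\ell$, even tests of a fixed level for every $n$ are not enough, by Proposition 3.2.3 a).

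### 3.4 EXAMPLES.

EXAMPLE 1: no nontrivial expert with three observations.

The densities proportional to $\exp(-(x-\theta)^4)$ have monotone likelihood ratio. Take $\Theta_1=\,]-\infty,\theta_0]$ and $\Theta_0=\,]\theta_0,\infty[$. With $y=x-\theta_0$, the log-likelihood ratio of $\theta_0+h$ to $\theta_0$ is
$$4hy^3-6h^2y^2+4h^3y-h^4 .$$
Its range is $\mathbb R$, and distinct values $h>0$ give functions that are not affinely related.

For $n\ge3$, all experts are therefore trivial and every vote equals $1/2$, whatever $\theta_0$. These votes cannot be extended to a probability on the parameter line, unlike those of [Mor.1], Proposition 5.2.3.

EXAMPLE 2: two observations are not enough.

Let $Q=N(0,1)$ and $P=N(1,1)$, so that $\Sigma=\mathbb R$. Let $P'$ have density proportional to $\exp(\tanh x)$ with respect to $Q$. The hypotheses $\{P,P'\}$, $\{Q\}$ are not exponential. Yet $\{x_1+x_2<0\}$ is an expert for $n=2$, because $\tanh x_1+\tanh x_2$ has the sign of $x_1+x_2$.

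EXAMPLE 3: a continuum of experts without stability.

Take the densities $\frac12e^{-|x-\theta|}$, with $\Theta_1=\{0\}$, $\Theta_0=[1,\infty[$ and $n\ge2$. Put
$$S=\sum x_i^+,\qquad S_\theta=\sum\min(x_i^+,\theta).$$
The log-likelihood ratio of $\theta$ to $0$ is $2S_\theta-n\theta$. We claim that the experts are, a.s., the parts of $\{S=0\}$, the events $\{S\le s\}$ for $0<s\le1$, and the whole space.

These events are experts because $\min(S,\theta)\le S_\theta\le S$. Conversely, let $A$ be a nontrivial expert, with $S_1\le s$ on $A$ and $S_1\ge s$ outside $A$. If $s<1$, then $A$ is in the list. If $s\ge1$, then $A\supset\{S<1\}$, and we must show that $A\cap\{S>1\}$ is negligible.

Suppose not. Then $S_2\ge1+\eta$ outside $A$, for some $\eta>0$. Hence $A$ contains the non-negligible event on which all $x_i\in\,]0,1[$ and $1<S<1+\eta$. This forces $s>1$. For each integer $\theta\ge1$, $A$ then contains $\{x_1>\theta;\ x_2,\dots,x_n<0\}$, on which $S_1=1$ and $S_\theta=\theta$. So $S\ge\theta$ a.s. outside $A$ for every such $\theta$, and $A^c$ is negligible. This is a contradiction.

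The event $\{S=0\}$ is neutral and may be split at will. The event $\{S>1\}$ also lies between two consecutive members of $\mathcal F$, but no expert splits it. Morel's description therefore fails for these hypotheses.

For the pair $(P_1,P_0)$ we have $\Sigma=[-1,1]$. The cut of $\{S\le1\}$ is $2-n=(n-1)\sigma+\tau$, so the first bound of Proposition 3.2.1 b) is attained. Exchanging the hypotheses gives the second.

## ANNEX I.

The problem is regular, and the notation is that of 2.2.

**Lemma 1**

> Reference mixtures exist. If $\mathcal P_0$ and $\mathcal Q_0$ are countable and dense in $\mathcal P$ and $\mathcal Q$ for total variation, any positive weights on them give reference mixtures.

**Proof**

The Halmos–Savage lemma gives nonempty countable families whose mixtures are equivalent to $\mu$ on $W$. This property survives when the families are enlarged.

The set $Z$ decreases when the families grow. The infimum of $(\mu\otimes\mu)(Z)$ over countable enlargements is therefore attained, by the union of a minimizing sequence. For such families, adding one more pair changes $Z$ only by a null set. This is the required property.

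For dense families, each member of $\mathcal P$ or $\mathcal Q$ has a density on $W$ that is an almost everywhere limit of densities from $\mathcal P_0$ or $\mathcal Q_0$ respectively. Both properties follow by passing to the limit. ∎

**Lemma 2**

> Let $U,V\subset W$ be non-negligible events, not necessarily disjoint. If $U\times V$ is almost everywhere contained in $Z$, then $U\cup V$ is neutral.

**Proof**

By Definition 2.2.2 and integration,
$$P(B)Q(C)=Q(B)P(C)\qquad(B\subset U,\ C\subset V).$$
This holds for every pair, hence also for mixtures.

Take $Q=\bar Q$, which charges $U$ and $V$, and put $\gamma=P(V)/\bar Q(V)$. The choice $C=V$ gives $P=\gamma\bar Q$ on $U$. The choice $B=U$ then gives $P=\gamma\bar Q$ on $V$.

So on $U\cup V$ every $P\in\mathcal P$, and $\bar P$ as well, is a multiple of $\bar Q$. Symmetrically, every $Q\in\mathcal Q$ is a multiple of $\bar P$ there. ∎

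## ANNEX II.

The notation is that of 3.1. Let $\ell'$ be the log-likelihood ratio of a pair, and $\Lambda$ the support of the law of $(\ell,\ell')$.

**Lemma 1**

> The first coordinates of the points of $\Lambda$ form a dense subset of $\Sigma$.
>
> If $c$ is a cut of a nontrivial expert of the sample of size $n$, there is a real $c'$ such that $(u-c)(v-c')\ge0$ for all $(u,v)\in n\Lambda$.

**Proof**

The first assertion holds because $\Sigma$ is the support of the first marginal.

Let $L'_n=\sum\ell'(\omega_i)$. The expert has a cut $c'$ for $L'_n$, so $(L_n-c)(L'_n-c')\ge0$ a.s. This closed condition holds on the support of $(L_n,L'_n)$. By independence, that support contains $n\Lambda$. ∎

**Lemma 2**

> If the hypotheses are not exponential, there are an integer $m\ge1$ and reals $u_0<u_1$ such that (4) holds for every $n$ and every cut $c$ of a nontrivial expert.

**Proof**

Choose $\ell'$ not of the form $a\ell+b$ with $a\ge0$.

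I — *For some $m$, the set $m\Lambda$ contains points $z_0=(u_0,v_0)$ and $z_1=(u_1,v_1)$ with $u_0<u_1$ and $v_0>v_1$.*

1st case: $\Lambda$ lies on a line. The line is not vertical, since $\ell$ is not constant. Its slope is therefore negative, and $m=1$ works.

2nd case: $\Lambda$ lies on no line. The set $\bigcup_m(m\Lambda-m\Lambda)$ is an additive group containing two linearly independent vectors. It contains the lattice they generate. This lattice meets the quadrant $\{(d,e):d>0,\ e<0\}$, which contains arbitrarily large discs.

II — *Proof of (4).*

Suppose that the open interval in (4) meets $(n-rm)\Sigma$. By density, it contains the first coordinate of a point $(u,v)\in(n-rm)\Lambda$. Thus
$$u+ru_0<c<u+ru_1 .$$
Both $(u,v)+rz_0$ and $(u,v)+rz_1$ belong to $n\Lambda$. Lemma 1 gives $v+rv_0\le c'\le v+rv_1$, which contradicts $v_0>v_1$. ∎
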